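# Causal Bandits with Unknown Graphs: A Sharp Threshold for Learning Good Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a learner must know the causal graph to find a near-optimal single-variable intervention among $N$ binary variables in far fewer than $N$ rounds. For fully observed models in which every variable is noisy, the worst-case answer changes abruptly when the sum of the direct effects entering a variable is allowed to exceed one. Below this threshold $O(\log N)$ rounds suffice for every graph and reward function, without faithfulness, gap conditions or prior data. Above it $\Omega(N/\log N)$ rounds are needed, even on sparse models where knowing the graph would reduce the cost to $O(\log N)$. For a class of sparse models we also determine the minimax simple regret on both sides, up to logarithmic factors.

## 1 Introduction

A classical bandit learner must try nearly every arm. Lattimore, Lattimore and Reid (2016) showed that this can be avoided when the arms are interventions in a known causal graph and all variables are revealed after each round. One passive observation then carries information about many arms. In their parallel graph, if no variable is nearly deterministic, the number of rounds needed grows only logarithmically with the number $N$ of variables. Their paper closes with the problem of learning good interventions when the causal model is completely unknown and no large observational dataset is available. We identify when the logarithmic dependence survives in that setting.

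Picture an engineer who runs a plant with thousands of on/off signals that influence one another in undocumented ways. In each production run she may override one signal. Afterwards she sees all the signals and whether the run succeeded. She can afford far fewer runs than there are signals, so most signals will never be touched. Nearly all of them may be correlated with success through a common cause, while confounding may hide the correlation of the one worth overriding. Can she rule out interventions that she has never tried?

**Contributions.** We consider binary models whose conditional probabilities lie in $[\alpha,1-\alpha]$. The *direct effect* of a parent is the largest change in its child's conditional probability caused by flipping it. The *gain* of a variable is the sum of the direct effects of its parents. In §3 we prove that the worst-case number of rounds needed for a fixed small simple regret, over models with all gains at most $\rho$, is

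$$\Theta(\log N)\quad\text{if }\rho<1,\qquad\qquad \tilde\Theta(N)\quad\text{if }\rho>1 .$$

The threshold is the same for every $\alpha\in(0,1/2)$. The upper bound allows dense graphs and arbitrary reward functions. Its algorithm estimates all $2N$ interventional means while intervening on a number of variables that does not depend on $N$.

The lower bound holds for bounded in-degree, even if the learner is given the observational distribution. With the graph, the same models need only $O(\log N)$ rounds. The cause of the transition is that gain above one lets noisy variables compute reliably, and a model that computes can disguise a cause as an effect.

In §4 we turn to the dependence on the horizon $T$. For sparse models, with gain replaced by a related branching number, the minimax simple regret jumps from $\tilde\Theta(\sqrt{1/T})$ to $\tilde\Theta(\sqrt{N/T})$ at one. These are the rates for a known graph and for an unstructured bandit, respectively.

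**Related Work.** For known graphs, Maiti et al. (2022) extend the parallel-graph guarantee to bounded in-degree. Yabe et al. (2018) and Sawarni et al. (2023) treat general intervention sets, with bounds polynomial in $N$.

The closest results for unknown graphs rely on minimum effect sizes. Lu et al. (2021) obtain polylogarithmic dependence on $N$ for bounded-degree trees and some related graphs. They take the essential graph and the observational distribution as input, and assume faithfulness and lower bounds on causal effects. Konobeev et al. (2023) do not need the essential graph, but require each variable to have a detectable effect on each descendant. Depending on the graph, their method intervenes on between logarithmically and linearly many variables. Feng et al. (2023) and Malek et al. (2023) assume generalised linear or additive structure and have bounds polynomial in $N$.

The lower bounds of Lu et al. (2021) and Shahverdikondori et al. (2026) concern classes that allow deterministic variables. There even the known parallel graph requires order $N$ rounds. To our knowledge, neither side of the threshold above was known.

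We borrow several tools. The condition $\rho<1$ is a directed form of the condition of Dobrushin (1970), and Lemma 7 is a robust version of his comparison argument. Replacing the reward by a simple function with the same correlations is a weak regularity argument (Trevisan et al., 2009), applied to propensity weights by Kim et al. (2022). We also use minimum-distance estimation (Yatracos, 1985), martingale concentration for dependent variables (Kontorovich and Ramanan, 2008) and reverse sampling (Borgs et al., 2014). Section 4 combines the decomposition of Kalikow (1990) with multilevel Monte Carlo (Giles, 2008). The lower bound uses the multiplexing construction of von Neumann (1956).

## 2 Problem Setup

The variables $X_1,\dots,X_N\in\{-1,1\}$, with $N\ge2$, form a causal Bayesian network on a directed acyclic graph. The *mechanism* $p_j$ gives the probability that $X_j=1$ given its parents, and we view it as a function on $\{-1,1\}^N$. The reward $Y\in\{0,1\}$ has conditional mean $r(X)$ for some $r:\{-1,1\}^N\to[0,1]$. The actions are

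$$\mathcal A=\{do()\}\cup\{do(X_i=x): 1\le i\le N,\ x=\pm1\}.$$

We write $P_a,\mathbb E_a$ for the law and expectation under $a$, and drop the subscript for $do()$. Let $\mu_a=\mathbb E_aY$. In each of $T$ rounds the learner chooses an action and observes a fresh sample $(X,Y)$ from its law. It then recommends $\hat a\in\mathcal A$ and incurs simple regret $R_T=\max_{a\in\mathcal A}\mu_a-\mathbb E\mu_{\hat a}$.

For a function $f$ on $\{-1,1\}^N$, let $c_k(f)$ be the largest absolute change in $f$ caused by flipping coordinate $k$. Put $\operatorname{gain}(f)=\sum_kc_k(f)$. Then

$$|f(x)-f(x')|\le\sum_kc_k(f)\,\mathbf 1\{x_k\ne x'_k\}.\tag{1}$$

Fix $\alpha\in(0,1/2)$ and $\rho>0$. Call $f$ *admissible* if it takes values in $[\alpha,1-\alpha]$ and has gain at most $\rho$. Let $\mathcal M_N(\alpha,\rho)$ be the class of models whose mechanisms are all admissible. The learner knows only $N$, $\alpha$ and $\rho$.

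The graph and $r$ are unrestricted. So are outgoing effects: one variable may strongly influence all the others even when $\rho<1$.

Write $f^{[1]}=f$ and $f^{[-1]}=1-f$. An intervention removes one factor from the joint law, so for $a=do(X_i=x)$,

$$\frac{dP_a}{dP}=\frac{\mathbf 1\{X_i=x\}}{p_i^{[x]}(X)}\le\frac1\alpha.\tag{2}$$

As a benchmark, suppose the graph is known and has in-degree at most $d$. Then $\mu_{do(X_i=x)}=\sum_zP(z)\,\mathbb E[Y\mid X_i=x,z]$, where $z$ ranges over configurations of the parents of $X_i$. Each conditioning event has probability at least $\alpha^{d+1}$. For fixed $\alpha$ and $d$, Hoeffding's inequality therefore gives regret $O(\sqrt{\log(NT)/T})$ from observation alone, whatever the gain.

## 3 Regret Bounds for General Graphs

By (2), the effects of all interventions are correlations between $Y$ and certain weights. Without the graph we do not know these weights, but we can list candidates. Call a finite set $\mathcal F$ of admissible functions a *$\delta$-cover* of a model if for every $j$ some $f\in\mathcal F$ satisfies $\mathbb E|f-p_j|\le\delta$. The candidate weights are

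$$\mathcal W=\{1\}\cup\big\{\mathbf 1\{X_i=x\}/f^{[x]}(X):\ i\le N,\ x=\pm1,\ f\in\mathcal F\big\}.$$

**The Backward Walk Algorithm.** The algorithm first fits a proxy $g$ for the reward such that $Y-g$ is almost orthogonal to every candidate weight. Every action then has nearly the same mean for $g$ as for $Y$. Unlike $r$, the proxy has gain bounded independently of $N$.

It then looks for the causes of $g$ by walking backwards from the variables on which $g$ depends. On reaching $X_j$ it *probes* that variable, by playing each of $do()$, $do(X_j=1)$ and $do(X_j=-1)$ for $n$ rounds. Define

$$\Delta_j(f,h)=\mathbb E_{do(X_j=1)}[hf]-\mathbb E_{do(X_j=-1)}[h(1-f)]-\mathbb E[hX_j],\tag{3}$$

and let $\hat\Delta_j$ be its empirical version. The probe returns

$$\hat p_j\in\arg\min_{f\in\mathcal F}\ \max_{f',f''\in\mathcal F}\big|\hat\Delta_j\big(f,\operatorname{sign}(f'-f'')\big)\big|.$$

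The function $\hat p_j$ may depend on variables that are not parents of $X_j$, and the estimated graph may have cycles. The analysis tolerates both errors.

For $\rho<1$ and $\varepsilon\in(0,1/2]$, with $C_0$ a large universal constant, set

$$\delta=\alpha^4(1-\rho)\varepsilon^2,\quad n=\Big\lceil \frac{C_0\alpha^2}{\delta^2}\log\frac{N|\mathcal F|}{\varepsilon}\Big\rceil,\quad M=\Big\lceil\frac{2\log(1/\delta)}{\alpha^2\varepsilon^2}\Big\rceil,\quad H=\Big\lceil\frac{\log(M/\varepsilon)}{1-\rho}\Big\rceil .$$

> **Algorithm 1: Backward Walk**
>
> **Input:** accuracy $\varepsilon$ and a $\delta$-cover $\mathcal F$.
>
> 1. Play $do()$ for $n$ rounds, and let $\hat{\mathbb E}$ denote the sample mean. Choose $g=\sum_{w\in\mathcal W}\theta_ww$ to minimise $\hat{\mathbb E}(Y-g)^2+2\varepsilon\|\theta\|_1$. Put $b_k=\sum_w|\theta_w|c_k(w)$.
> 2. Run $M$ independent walks of at most $H$ visits each. A walk starts at $k$ with probability $\alpha^2\varepsilon b_k$, and is empty with the remaining probability. At $j$, it probes $X_j$ unless this was done before. It then moves to $k$ with probability $c_k(\hat p_j)$, and stops with the remaining probability.
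> 3. For an action on a probed variable, let $\hat\mu_a$ be its average observed reward. For every other action, let $\hat\mu_a=\hat{\mathbb E}Y$.
> 4. Return a maximiser of $\hat\mu_a$.

**Theorem 1.** *Let $\rho<1$, and let $\mathcal F$ be a $\delta$-cover of a model in $\mathcal M_N(\alpha,\rho)$. Algorithm 1 uses*

$$O\!\left(\frac{\log^2(1/\delta)}{\alpha^8(1-\rho)^3\,\varepsilon^6}\,\log\frac{N|\mathcal F|}{\varepsilon}\right)$$

*rounds. With probability at least $1-4\varepsilon$ it has $\max_a|\hat\mu_a-\mu_a|\le15\varepsilon$, so its simple regret is at most $34\varepsilon$. Moreover, there is a single set $\mathcal F$ that is a $\delta$-cover of every model in $\mathcal M_N(\alpha,\rho)$ and has $\log|\mathcal F|\le C(\alpha,\rho,\varepsilon)\log N$.*

If the in-degree of every $X_j$ is known to be at most $d$, a grid gives a cover with $\log|\mathcal F|\le d\log N+2^d\log(2/\delta)$. For fixed $\alpha,\rho,d$ the regret is then $O\big((\log^3(NT)/T)^{1/6}\big)$, still for arbitrary $r$.

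**Theorem 2.** *For every $\alpha\in(0,1/2)$ and $\rho>1$ there are constants $c>0$, $d$ and $N_0$ with the following property. For all $N\ge N_0$, all $T,s\ge1$ and every strategy, some model in $\mathcal M_N(\alpha,\rho)$ gives*

$$R_T\ge c\,\min\left\{1,\sqrt{\frac{N}{sT\log N}}\right\}.$$

*This holds even if the strategy is given $P$ and may set up to $s$ variables in each of its $T$ experiments. The model has in-degree at most $d$, and its reward depends on two variables.*

The proofs are in Sections 6 and 7. Let $T_\varepsilon$ be the least horizon at which some strategy has regret at most $\varepsilon$ throughout $\mathcal M_N(\alpha,\rho)$.

**Corollary 3.** *Fix $\alpha$, $\rho\neq1$ and a sufficiently small $\varepsilon>0$. If $\rho<1$, then $T_\varepsilon=\Theta(\log N)$. If $\rho>1$, then $T_\varepsilon=\Omega(N/\log N)$ and $T_\varepsilon=O(N)$.*

*Proof.* Two of the four bounds are Theorems 1 and 2. The bound $O(N)$ holds for any bandit with $2N+1$ arms, by median elimination (Even-Dar et al., 2002). For $\Omega(\log N)$, take independent fair coins and $r=1/2+X_h/4$, with $h$ uniform. Only the $T$ reward bits carry information about $h$, so the learner finds $h$ with probability at most $2^T/N$. Any other recommendation loses at least $1/4$. ∎

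## 4 Regret Bounds for Sparse Graphs

We now seek the optimal dependence on $T$. A mechanism can be written as a mixture $p=\sum_S\lambda_Sp_S$, where $\lambda$ is a distribution on sets of coordinates and $p_S$ is a $[0,1]$-valued function of the coordinates in $S$. The *branching number* $\operatorname{br}(p)$ is the least value of $\sum_S\lambda_S|S|$ over such mixtures. It is the average number of parents that the variable consults.

We have $\operatorname{gain}(p)\le\operatorname{br}(p)$, with equality for affine and noisy-OR mechanisms. The branching number is convex in $p$. Neither it nor the gain increases when inputs are frozen or identified with one another.

Let $\mathcal S_N(\alpha,\rho,d)\subseteq\mathcal M_N(\alpha,\rho)$ consist of the models in which every $\operatorname{br}(p_j)\le\rho$, and $r$ and every $p_j$ depend on at most $d$ variables. The learner now also knows $d\geq1$.

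When $\rho<1$, simulating the reward requires only a few mechanisms at a time. Different simulations require different mechanisms, however, and learning all of them accurately is too costly. We therefore run many simulations with crude estimates and correct them using a few simulations with accurate ones.

Put $p_j^{(0)}=1/2$. For $\ell\ge1$, a *level-$\ell$ probe* (Lemma 12) returns an estimate $p_j^{(\ell)}$ with error at most $2^{-\ell}$. Let $\hat r$ be an estimate of $r$, and let $v_a(q)$ be its mean under action $a$ when the mechanisms are $q$.

A *level-$\ell$ simulation* draws $\tau$ uniformly from $[0,1]$ and uses the mechanisms $q=(1-\tau)p^{(\ell-1)}+\tau p^{(\ell)}$. Each variable independently draws a set $S_j$ from an optimal mixture for $q_j$, together with a uniform threshold. These make it a deterministic function of $X_{S_j}$. Let $X^a$ be the resulting configuration under $a$, and let $X^{a,j,\pm}$ be the configuration when $X_j$ is also set to $\pm1$. The simulation outputs

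$$Z_a=\sum_{j\text{ not set by }a}\big(p_j^{(\ell)}-p_j^{(\ell-1)}\big)(X^a)\,\big[\hat r(X^{a,j,+})-\hat r(X^{a,j,-})\big].\tag{4}$$

It works backwards from $\hat r$, and probes a variable at a given level only when that estimate is first needed.

> **Algorithm 2: Multilevel Backward Simulation**
>
> **Input:** horizon $T$, and integers $K,L$ chosen in Section 8.
>
> 1. Fit $\hat r$ using $T/2$ rounds of $do()$.
> 2. For $\ell=1,\dots,L$, run $4^{L-\ell}$ independent level-$\ell$ simulations. Abort any that needs more than $K$ variables, and set its outputs to zero. Let $\bar Z_{a,\ell}$ be the average output.
> 3. Return a maximiser of $\hat\mu_a=v_a(p^{(0)})+\sum_\ell\bar Z_{a,\ell}$.

**Theorem 4.** *(a) If $\rho<1$, then on every model in $\mathcal S_N(\alpha,\rho,d)$ Algorithm 2 satisfies*

$$R_T\le C(\alpha,\rho,d)\,\frac{\log^4(2NT)}{\sqrt T}.$$

*(b) If $\rho>1$, $d\ge3$ and $\alpha\le\min\{\rho-1,2\}/16$, then the lower bound of Theorem 2 holds within $\mathcal S_N(\alpha,\rho,d)$.*

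The proof is in Section 8. The usual two-point argument gives a lower bound of order $T^{-1/2}$, and uniform sampling always has regret $O(\sqrt{N\log N/T})$. Under the conditions of the theorem, the minimax regret is therefore

$$\tilde\Theta\big(\sqrt{1/T}\big)\quad\text{if }\rho<1,\qquad\qquad\tilde\Theta\big(\min\{1,\sqrt{N/T}\}\big)\quad\text{if }\rho>1 .$$

With a known sparse graph, the rate $T^{-1/2}$ holds for arbitrary $r$. The next result, proved in Section 9, shows that without the graph some restriction on $r$ is necessary.

**Proposition 5.** *Let $\rho\in(0,1)$, $\alpha=1/4$ and $\gamma=1/(8\log_2(8/\rho))$. Consider the models in $\mathcal M_N(\alpha,\rho)$ in which every $X_j$ has at most four parents and branching number at most $\rho$, with $r$ arbitrary. For infinitely many $T$, with $N=T$, their minimax regret is $\Omega(T^{-1/2+\gamma})$.*

## 5 Discussion & Future Work

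Below the threshold, the exponential saving in $N$ found by Lattimore et al. (2016) does not require knowledge of the graph. Above it, that knowledge can account for the whole saving, and unlimited observational data cannot replace it.

**The Critical Case and the Dependence on Accuracy.** We do not settle $\rho=1$. For dense graphs our constant $C(\alpha,\rho,\varepsilon)$ is doubly exponential in a power of $1/\varepsilon$. For sparse graphs with arbitrary rewards, a gap remains between the exponent $1/6$ and the exponent in Proposition 5.

**Faithfulness.** The models in Theorem 2 are unfaithful, but assuming faithfulness without a margin does not help a learner who has only $T$ samples. One can run the construction with slightly stronger constraints and then perturb it. Faithful parameters are dense (Meek, 1995), and for fixed $N$ and $T$ the regret is continuous in the parameters, uniformly over strategies.

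**Unbalanced Variables.** Some positivity is necessary, by Theorem 2 of Lattimore et al. (2016). It would be interesting to find the optimal dependence on a parameter like their $m$, which counts the nearly deterministic variables.

**Hidden Variables.** Full observation is also necessary. Let $U$ be a hidden fair coin, let $X_h$ have conditional mean $\lambda U$, and let $Y$ have conditional mean $1/2+\lambda(\lambda X_h-U)$, where $0<\lambda\le1/4$. Let all other variables be fair coins. The observations are independent fair bits unless $X_h$ is set, yet $do(X_h=1)$ gains $\lambda^2$. Thus one hidden variable forces order $N$ rounds at arbitrarily small gain.

## 6 Proof of Theorem 1

We couple all interventions, of any size, using independent uniform variables $U_1,\dots,U_N$. Under $a$, each variable not set by $a$ has $X_j^a=1$ exactly when $U_j\le p_j(X^a)$. Write $X=X^{do()}$. The parents of $X_j$ do not depend on $U_j$. Hence, if neither $a$ nor $a'$ sets $X_j$,

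$$\Pr(X_j^a\ne X_j^{a'})=\mathbb E\big|p_j(X^a)-p_j(X^{a'})\big|.\tag{5}$$

**Lemma 6.** *Suppose some $f^*\in\mathcal F$ has $\mathbb E|f^*-p_j|\le\delta$. If $n\ge C\alpha^2\delta^{-2}\log(2|\mathcal F|/u)$ for a large universal $C$, then with probability at least $1-u$ the probe satisfies $\mathbb E|\hat p_j-p_j|\le4\delta/\alpha$.*

*Proof.* Let $\nu=P_{do(X_j=1)}+P_{do(X_j=-1)}$, and write $\|\cdot\|_\nu$ for the $L^1(\nu)$ norm. By (2), $P\le\nu\le P/\alpha$ and

$$\mathbb E[hX_j]=\mathbb E_{do(X_j=1)}[hp_j]-\mathbb E_{do(X_j=-1)}[h(1-p_j)].$$

Substituting in (3) gives $\Delta_j(f,h)=\int h(f-p_j)\,d\nu$.

By Hoeffding's inequality, with probability at least $1-u$ all of the at most $|\mathcal F|^3$ estimates $\hat\Delta_j(f,h)$ have error at most $\delta/(2\alpha)$. Since $\|f^*-p_j\|_\nu\le\delta/\alpha$, the definition of $\hat p_j$ then gives $|\Delta_j(\hat p_j,h)|\le2\delta/\alpha$ for every test $h$. Taking $h=\operatorname{sign}(\hat p_j-f^*)$,

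$$\|\hat p_j-f^*\|_\nu=\Delta_j(\hat p_j,h)-\Delta_j(f^*,h)\le3\delta/\alpha .$$

The triangle inequality and $P\le\nu$ finish the proof. ∎

The next lemma explains why the estimated parents need not be correct.

**Lemma 7.** *Let $f_1,\dots,f_N$ have gain at most $\rho<1$ and satisfy $\mathbb E|f_j-p_j|\le\eta$. Consider the walk that moves from $j$ to $k$ with probability $c_k(f_j)$ and otherwise stops. Let $h_j(i)$ be the probability that it visits $i$ when started at $j$. For $a=do(X_i=x)$ and every $j$,*

$$\Pr(X_j^a\ne X_j)\le h_j(i)+\frac{2\eta}{\alpha(1-\rho)}.$$

*Proof.* Write $D_j$ for the left side. By (2), $\mathbb E|f_j(X^a)-p_j(X^a)|\le\eta/\alpha$. For $j\ne i$, equations (5) and (1) give

$$D_j\le\mathbb E|f_j(X^a)-f_j(X)|+\frac{2\eta}\alpha\le\sum_kc_k(f_j)D_k+\frac{2\eta}{\alpha}.$$

Also $h_j(i)=\sum_kc_k(f_j)h_k(i)$ for $j\ne i$, and $D_i\le1=h_i(i)$. Thus $e=\max_j(D_j-h_j(i))_+$ satisfies $e\le\rho e+2\eta/\alpha$. ∎

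A mechanism in a dense graph can have many weak, strongly correlated parents. We show that it can still be approximated using a bounded number of its ancestors, without increasing the gain.

**Lemma 8.** *Let $\rho<1$ and $J=\lceil8/((1-\rho)\delta)^2\rceil$. For every model in $\mathcal M_N(\alpha,\rho)$ and every $j$, there is an admissible function $f$ of at most $2^J$ variables with $\mathbb E|f-p_j|\le\delta/2$.*

*Proof.* Run the walk from $j$ with the true transition probabilities $c_k(p_l)$. Suppose $a$ and $a'$ set the same set $V$ of proper ancestors of $j$, and differ only at $k\in V$. By (5), (1) and induction in topological order,

$$\mathbb E|p_j(X^a)-p_j(X^{a'})|\le\Pr(\text{the walk first enters }V\text{ at }k).\tag{6}$$

List the probabilities of visiting the proper ancestors as $u_1\ge u_2\ge\cdots$, padded with zeros. Their sum is at most $\chi=1/(1-\rho)$, so $ku_k\le\chi$. Therefore

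$$\sum_{t=0}^{J-1}2^t\sum_{k>2^t}u_k^2\le2\sum_kku_k^2\le2\chi^2 .$$

Some $m=2^t\le2^J$ thus has $m\sum_{k>m}u_k^2\le\delta^2/4$. Let $V$ consist of the first $m$ ancestors in the list, or all of them if there are fewer.

Write $X^z$ for the configuration under $do(X_V=z)$, and define $f(z)=\mathbb E\,p_j(X^z)$. This function takes values in $[\alpha,1-\alpha]$. By (6), its gain is at most the probability that the walk enters $V$, which is at most $\rho$.

Fix $z$ and reveal the ancestors of $j$ in $X^z$ in topological order. Conditioning on an initial segment is the same as intervening on it. By (6), the increment of the Doob martingale of $p_j(X^z)$ at the $k$th listed ancestor lies in an interval of length $u_k$. The increment is zero for members of $V$. By Hoeffding's lemma, $p_j(X^z)-f(z)$ is subgaussian with variance proxy $\frac14\sum_{k>m}u_k^2$.

When $z=X_V$ we have $X^z=X$. The subgaussian maximal inequality now gives

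$$\mathbb E|p_j(X)-f(X_V)|\le\mathbb E\max_z|p_j(X^z)-f(z)|\le\Big(\frac{(m+1)\log2}{2}\sum_{k>m}u_k^2\Big)^{1/2}\le\frac\delta2 .\qquad∎$$

*Proof of Theorem 1.* **The cover.** For each set of $m=\min\{2^J,N\}$ variables, divide the $[0,1]$-valued functions of those variables into sup-norm cells of diameter at most $\delta/2$. Keep one admissible function from each cell that contains one. By Lemma 8 this gives a $\delta$-cover of every model, of size at most $N^m\lceil2/\delta\rceil^{2^m}$.

**The budget.** The algorithm uses at most $n(1+3MH)$ rounds, which is the stated bound.

**The proxy.** Comparison with $\theta=0$ and the first-order optimality conditions give

$$\|\theta\|_1\le\frac1{2\varepsilon},\qquad|\hat{\mathbb E}[(Y-g)w]|\le\varepsilon\quad\text{for all }w\in\mathcal W.$$

Each $w$ lies in $[0,1/\alpha]$ and has gain at most $1/\alpha+\rho/\alpha^2\le2/\alpha^2$. Hence $|Y-g|\le1/(\alpha\varepsilon)$ and $\sum_kb_k\le1/(\alpha^2\varepsilon)$. In particular, the starting probabilities of the walks sum to at most one.

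By Hoeffding's inequality, with probability at least $1-\varepsilon$ the empirical means of all $Yw$ and $ww'$ have error at most $\varepsilon^2$. On this event

$$|\mathbb E[(Y-g)w]|\le\varepsilon+\varepsilon^2(1+\|\theta\|_1)\le2\varepsilon\quad\text{for all }w\in\mathcal W.$$

Each true weight (2) is within $\delta/\alpha^2$ of some $w\in\mathcal W$ in $L^1(P)$. Consequently

$$|\mathbb E[Y-g]|\le2\varepsilon,\qquad|\mathbb E_a[Y-g]|\le2\varepsilon+\frac{\delta}{\alpha^3\varepsilon}\le3\varepsilon\quad\text{for all }a\in\mathcal A.\tag{7}$$

**The walks.** Imagine that probe data for all $N$ variables are drawn in advance and revealed on request. By Lemma 6 and Hoeffding's inequality, with probability at least $1-\varepsilon$ every probe has $\mathbb E|\hat p_j-p_j|\le4\delta/\alpha$ and estimates its two mean rewards to within $\varepsilon$. Condition on data satisfying both good events.

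The walks are now independent and identically distributed. Let $\pi_i$ be the probability that an untruncated walk visits $i$. For $a=do(X_i=x)$, inequality (1) and Lemma 7 give

$$|\mathbb E_ag-\mathbb Eg|\le\sum_kb_k\big(h_k(i)+8\alpha^2\varepsilon^2\big)\le\frac{\pi_i}{\alpha^2\varepsilon}+8\varepsilon .$$

Together with (7), this shows that $|\mu_a-\mu_{do()}|\le14\varepsilon$ whenever $\pi_i\le\alpha^2\varepsilon^2$.

Since $\sum_i\pi_i\le1/(1-\rho)$, at most $1/\delta$ indices have $\pi_i>\alpha^2\varepsilon^2$. The untruncated walks miss one of these indices with probability at most $\delta^{-1}e^{-M\alpha^2\varepsilon^2}\le\varepsilon$. Truncation affects some walk with probability at most $M\rho^H\le\varepsilon$.

Outside these two events, every action on an unprobed variable has mean within $14\varepsilon$ of $\mu_{do()}$. All estimates are then accurate to $15\varepsilon$. The regret is at most $30\varepsilon+4\varepsilon$. ∎

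## 7 Proof of Theorem 2

We describe a mechanism by its conditional mean $2p_j-1$. Put $b=1-2\alpha$ and $\kappa=b/2$. For $0\le\lambda\le\kappa$, the conditional means $\lambda x_1$ and $\lambda x_1x_2$ are admissible and have branching number at most one. Constants in this section depend only on $\alpha$ and $\rho$.

We begin with a standard change-of-measure argument.

**Lemma 9.** *Consider models $\mathsf M_0,\dots,\mathsf M_K$ with $K\ge16$, distinct actions $a_1,\dots,a_K\in\mathcal A$, and disjoint sets of variables $V_1,\dots,V_K$. Suppose that in $\mathsf M_k$ the action $a_k$ beats every other action in $\mathcal A$ by at least $\Delta$. Suppose also that the one-round divergence $\mathrm{KL}(\mathsf M_0\|\mathsf M_k)$ is at most $D_1$ for experiments that set a variable in $V_k$, and at most $D_0$ for all others. If experiments set at most $s$ variables and $T(D_0+4sD_1/K)\le1/2$, then every strategy has regret at least $\Delta/4$ in some $\mathsf M_k$.*

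*Proof.* Let $T_k$ count the experiments that set a variable in $V_k$, so $\sum_kT_k\le sT$. By Markov's inequality, there is a $k$ for which, under $\mathsf M_0$, both $\mathbb ET_k\le4sT/K$ and $\Pr(\hat a=a_k)\le4/K\le1/4$. By the chain rule, the divergence between the laws of the history under $\mathsf M_0$ and $\mathsf M_k$ is at most $1/2$. Pinsker's inequality gives $\Pr(\hat a=a_k)\le3/4$ under $\mathsf M_k$. ∎

An *amplifier* is an odd, coordinatewise nondecreasing conditional mean $\phi:\{-1,1\}^d\to[-b,b]$ with $F'(0)>1$. Here $F(m)$ is the mean of $\phi$ on independent inputs of mean $m$.

**Lemma 10.** *For every $\rho>1$ there is an amplifier whose mechanism has gain at most $\rho$. If $\alpha\le\min\{\rho-1,2\}/16$, there is one with three inputs and branching number at most $\rho$.*

*Proof.* Let $\bar z$ be the average of $d$ inputs, and let $\phi(z)$ be $\rho\bar z$ clipped to $[-b,b]$. Each input has direct effect at most $\rho/d$. For uniform $Z$, Hoeffding's inequality gives

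$$F'(0)=d\,\mathbb E[\bar Z\phi(Z)]\ge\rho d\,\mathbb E\big[\bar Z^2\mathbf 1\{|\bar Z|\le b/\rho\}\big]\ge\rho\big(1-2de^{-db^2/(2\rho^2)}\big).$$

This exceeds one for large $d$.

For the second claim, let $\zeta=\min\{(\rho-1)/2,1\}$ and $\phi(z)=b[(1-\zeta)z_1+\zeta\operatorname{Maj}(z_1,z_2,z_3)]$. Its branching number is at most $1+2\zeta\le\rho$. Since $\alpha\le\zeta/8$, we have $F'(0)=b(1+\zeta/2)\ge(1-\zeta/4)(1+\zeta/2)>1$. ∎

Using an amplifier, a model can compute all the leave-one-out parities of nearly $N$ coins.

**Lemma 11.** *There is $c>0$ such that, for large $N$, some admissible model of bounded in-degree on at most $N/2$ variables has the following form. It contains fair root coins $A_1,\dots,A_L$ with $L\ge cN/\log N$, and variables $W$ and $B_h$ for $1<h<L$, such that:*

1. *$B_h$ is not a descendant of $A_h$, and $W$ is not a descendant of $A_1$;*
2. *$\mathbb EW=0$;*
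3. *$\gamma_h:=\mathbb E[A_1WA_hB_h]\ge c$ for at least $cL$ values of $h$.*

*Proof.* Choose $\omega>1$ and $\theta\in(0,\kappa/2]$ such that $F(m)\ge\omega^2m$ on $[0,\theta]$. A *bundle* is a set of $n$ variables. It *represents* a sign $v$ if $v$ times its average is at least $\theta$.

Give each $A_h$ a bundle of children with conditional mean $\kappa A_h$. This bundle represents $A_h$ except with probability $e^{-\Omega(n)}$.

To multiply two bundles, first form a layer of $n$ variables. Each has conditional mean $\kappa z_1z_2$, where its two parents are chosen uniformly, one from each bundle. Put $m_0=\kappa\theta^2/2$, and follow this layer by $\lceil\log_\omega(\theta/m_0)\rceil$ further layers of $n$ variables. Each of these variables applies $\phi$ to parents drawn uniformly, with replacement, from the previous layer. The last layer is the output bundle.

For now, take probabilities over the wiring as well as the noise. Given the earlier layers, the variables of a layer are then independent and identically distributed. Suppose the inputs represent $v_1$ and $v_2$, and multiply all layer averages by $v_1v_2$. By Hoeffding's inequality, each of the following fails with probability $e^{-\Omega(n)}$:

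- The first layer has signed average at least $m_0$.
- If a layer has signed average at least $m\in[m_0,\theta]$, the next has signed average at least $\omega m$.

The second statement uses that $F$ is odd and nondecreasing. Thus the output represents $v_1v_2$ except with probability $e^{-\Omega(n)}$.

By repeated multiplication, build bundles for all prefix products $A_1\cdots A_h$ and all suffix products $A_h\cdots A_L$. For $1<h<L$, multiply a prefix by a suffix to obtain a bundle for $\prod_{k\ne h}A_k$. Let $B_h$ be a uniformly chosen member of this bundle. Let $W$ be a uniformly chosen member of the suffix bundle for $A_2\cdots A_L$.

The construction has $O(Ln)$ variables. We can take $n=\Theta(\log N)$ and $L=\Theta(N/\log N)$ so that it fits in $N/2$ variables and all bundles are correct with probability at least $1-\theta^2/4$.

Property 1 holds for every wiring. So does property 2. Indeed, negating $A_L$, its bundle and every layer of the suffix multiplications preserves the joint law of $W$ and its ancestors, and it negates $W$.

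When all bundles are correct, the mean of $A_1WA_hB_h$ over the choices of $W$ and $B_h$ is at least $\theta^2$. Hence the mean of each $\gamma_h$ over wirings is at least $\theta^2/2$. Fix a wiring for which the average of $\gamma_h$ over $h$ is at least $\theta^2/2$. Since $\gamma_h\le1$, at least a fraction $\theta^2/4$ of the indices have $\gamma_h\ge\theta^2/4$. ∎

*Proof of Theorem 2.* Take the model of Lemma 11. Let $K=\Omega(N/\log N)$ be the number of indices satisfying property 3, and let $h$ range over them. Put

$$\lambda=\min\big\{\kappa,\sqrt{K/(32sT)}\big\},\qquad r=\tfrac12+\tfrac14A_1W .$$

To form $\mathsf M_0$, add for each $h$ a variable $I_h$ with conditional mean $\lambda A_hB_h$. Pad with isolated fair coins to reach $N$ variables.

To form $\mathsf M_h$, change two mechanisms of $\mathsf M_0$. Make $I_h$ a fair root coin, and give $A_h$ conditional mean $\lambda I_hB_h$. The graph stays acyclic by property 1. In both models the product of these two factors of the joint law is

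$$\tfrac14\,(1+\lambda I_hA_hB_h).$$

The models therefore agree under every experiment that sets neither $I_h$ nor $A_h$. In particular, all the models have the same observational law $P$.

If exactly one of the two variables is set, the likelihood ratio is $(1+\lambda I_hA_hB_h)^{\pm1}$. If both are set, it is one. Since $\lambda\le1/2$, bounding KL by $\chi^2$ gives a one-round divergence of at most $4\lambda^2$.

We next compute the rewards. In $\mathsf M_0$ every action in $\mathcal A$ has mean $1/2$. If the action does not set $A_1$, this is because $A_1$ is a fair coin independent of $W$. If it sets $A_1$, then $W$ keeps its observational mean of zero.

In $\mathsf M_h$, every action that does not set $I_h$ also has mean $1/2$. This includes actions on $A_h$, under which the variables other than $I_h$ have the same law in both models. Finally, $I_h$ is a fair root in $\mathsf M_h$, so setting it is the same as conditioning on it under $P$:

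$$\mu_{do(I_h=x)}=\mathbb E[r(X)(1+xI_h)]=\tfrac12+\tfrac14x\lambda\gamma_h .$$

Apply Lemma 9 with $a_h=do(I_h=1)$, $V_h=\{I_h,A_h\}$, $D_0=0$, $D_1=4\lambda^2$ and $\Delta=c\lambda/4$. Some model gives regret at least $c\lambda/16$, which is the claimed bound. ∎

## 8 Proof of Theorem 4

For part (b), use the second amplifier of Lemma 10 in Section 7. Every mechanism then has at most three parents and branching number at most $\rho$.

We now prove (a). Put $\Lambda=\log(2NT)$. Constants $C$ depend only on $\alpha,\rho,d$.

**Lemma 12.** *For $1\le\ell\le\log_2T$ there is a probe of $X_j$, using at most $C4^\ell\Lambda$ rounds, with the following property. With probability at least $1-(2NT)^{-2}$ its output $p_j^{(\ell)}$ depends only on true parents of $X_j$, has branching number at most $\rho$, and satisfies $\|p_j^{(\ell)}-p_j\|_\infty\le2^{-\ell}$.*

*Proof.* Put $\eta=2^{-\ell}/(4d+2)$ and $\delta=\alpha^{2d+1}\eta/4$. Apply Lemma 6 with $\mathcal F$ a sup-norm $\delta$-net of the admissible functions of at most $d$ variables. Then $\log|\mathcal F|\le C\Lambda$.

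The difference $\hat p_j-p_j$ depends on at most $2d$ variables. Each configuration of these variables has probability at least $\alpha^{2d}$. Hence $\|\hat p_j-p_j\|_\infty\le\eta$.

Let $S=\{k:c_k(\hat p_j)>2\eta\}$. Every member of $S$ is a true parent, and every other parent has $c_k(p_j)\le4\eta$. Freezing those other parents in $p_j$ gives a mechanism on $S$ with branching number at most $\rho$, within $(4d+1)\eta$ of $\hat p_j$. Return any mechanism with these properties, or the constant $1/2$ if none exists. On the good event the output is within $(4d+2)\eta$ of $p_j$. ∎

The reward function is estimated in the same way. Repeat the proof of Lemma 6 with $\nu=P$, with $\Delta(f,h)=\mathbb E[h(f-Y)]$, and with a net of all $[0,1]$-valued functions of at most $d$ variables. With probability at least $1-1/T$ this gives such a function $\hat r$ with

$$\|\hat r-r\|_\infty\le C\sqrt{\Lambda/T}.\tag{8}$$

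As before, imagine all probe data drawn in advance. Condition on data for which (8) holds and all probes succeed, an event of probability at least $1-2/T$. All estimated mechanisms then respect the true acyclic graph, and the simulations are independent. By convexity, every interpolated mechanism $q_j$ has branching number at most $\rho$. We choose its mixture so that $S_j$ contains only variables on which $q_j$ depends.

In a simulation, let $\mathcal C$ be the smallest set that contains the inputs of $\hat r$ and contains $S_j$ whenever it contains $j$. Let $\mathcal C^+$ be the smallest such set that also contains the inputs of $p_j^{(\ell)}$ and $p_j^{(\ell-1)}$ for all $j\in\mathcal C$.

Terms of (4) with $j\notin\mathcal C$ vanish. Therefore $|Z_a|\le3\cdot2^{-\ell}|\mathcal C|$, and the variables in $\mathcal C^+$ are the ones needed to compute all the $Z_a$.

**Lemma 13.** *Without aborting, $\mathbb EZ_a=v_a(p^{(\ell)})-v_a(p^{(\ell-1)})$ and $\mathbb E|\mathcal C|^2\le C$. For a suitable $K\le C\Lambda$, we have $\Pr(|\mathcal C^+|>K)\le T^{-2}$.*

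*Proof.* Order the variables topologically, and differentiate the product formula for $v_a(q)$ with respect to $\tau$. The term for an unset variable $j$ is

$$\mathbb E\Big[\big(p_j^{(\ell)}-p_j^{(\ell-1)}\big)(X^a)\,\big(V_j(X^a_{<j},1)-V_j(X^a_{<j},-1)\big)\Big],$$

where $V_j$ is the mean of $\hat r$ under $a$ and $q$ when the first $j$ variables are fixed. The randomness of later variables is independent of $X^a_{<j}$. So this term is the conditional mean, given $\tau$, of the $j$th term of (4). Integrating over $\tau$ proves the first claim.

To bound the sets, explore from $k$ initial variables, revealing one new $S_j$ at a time. Each size $|S_j|$ lies in $[0,d]$ and has conditional mean at most $\rho$. If more than $t$ variables are explored, the first $t$ sizes sum to more than $t-k$. For $t\ge2k/(1-\rho)$, the Azuma–Hoeffding inequality bounds the probability of this by $\exp(-(1-\rho)^2t/(2d^2))$.

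Apply this with $k\le d$ to bound $|\mathcal C|$. Then apply it conditionally, with $k\le d|\mathcal C|$, to bound $|\mathcal C^+\setminus\mathcal C|$. ∎

*Proof of Theorem 4(a).* Each simulation probes at most $K$ variables at two levels. For $L\le\log_2T$, the probes therefore cost at most

$$\sum_{\ell=1}^L4^{L-\ell}\cdot K\cdot C4^\ell\Lambda\le C_1\Lambda^34^L$$

rounds. This bound also holds when a probe fails, in which case we additionally abort any simulation that meets a cycle.

Take $L$ to be the largest integer with $C_1\Lambda^34^L\le T/2$. If $L<1$, the claimed regret bound is trivial. Otherwise $2^{-L}\le C\sqrt{\Lambda^3/T}$.

By Lemma 13 and the Cauchy–Schwarz inequality, aborting changes each $\mathbb EZ_a$ by at most $C/T$. After aborting, $|Z_a|\le3K2^{-\ell}$. Hoeffding's inequality and a union bound give, with probability at least $1-1/T$,

$$\big|\bar Z_{a,\ell}-v_a(p^{(\ell)})+v_a(p^{(\ell-1)})\big|\le CK\sqrt\Lambda\,2^{-L}+C/T\quad\text{for all }a,\ell.$$

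Summing over $\ell$ yields $|\hat\mu_a-v_a(p^{(L)})|\le C\Lambda^4/\sqrt T$.

The proof of Lemma 13, applied to the pair $p^{(L)},p$, gives $|v_a(p^{(L)})-v_a(p)|\le2^{-L}\mathbb E|\mathcal C|\le C2^{-L}$. By (8), $|v_a(p)-\mu_a|\le C\sqrt{\Lambda/T}$. Thus, with probability at least $1-3/T$, every $\hat\mu_a$ is within $C\Lambda^4/\sqrt T$ of $\mu_a$. The regret bound follows. ∎

## 9 Proof of Proposition 5

Let $\theta=\rho/4$. For a large integer $t$, put $n=2^t$, $\lambda=(\theta/2)^t$ and $K=\lceil\lambda^{-2}\rceil$.

**The models.** In $\mathsf M_0$, the variables $S,H_1,\dots,H_n$ are fair root coins, and

$$r=\tfrac12+\tfrac12S\operatorname{sign}(H_1+\dots+H_n),\qquad\operatorname{sign}(0)=0.$$

Build $K$ complete binary trees that share the leaves $H_1,\dots,H_n$ and are otherwise disjoint. Edges point away from the leaves. Each internal variable has conditional mean $\theta$ times the average of its two parents. Let $Z_k$ be the top of tree $k$, and add a variable $I_k$ with conditional mean $\lambda SZ_k$.

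For $v$ in tree $k$, let $\xi_v$ be $X_v$ minus its conditional mean in $\mathsf M_0$. Let $\omega_v=(\theta/2)^{u}$, where $u$ is the distance from $v$ to the top. Then $Z_k=\sum_v\omega_v\xi_v$ and $\sum_v\omega_v|\xi_v|\le4$. Each leaf has $\omega_v=\lambda$.

In $\mathsf M_k$, make $I_k$ a fair root and write $\sigma=I_kS$. For every $v$ in tree $k$, including the leaves, multiply its conditional law by $1+\lambda\sigma\omega_v\xi_v$. The result is still a conditional law, because $\xi_v$ has conditional mean zero. Its mean changes by a function of at most four variables that is bounded by $\lambda$. So its branching number is at most $\theta+4\lambda\le\rho$, and its probabilities lie in $[1/4,3/4]$.

**The divergences.** Take densities relative to the version of $\mathsf M_0$ in which $I_k$ is an isolated fair coin. Let $V_k$ consist of $I_k$ and the internal variables of tree $k$. For an action that sets no variable of $V_k$, the densities of $\mathsf M_0$ and $\mathsf M_k$ are

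$$1+\lambda\sigma\sum_v\omega_v\xi_v\qquad\text{and}\qquad\prod_{v\text{ not set}}(1+\lambda\sigma\omega_v\xi_v).$$

They differ by $O(\lambda^2)$ pointwise. The higher-order terms of the product are of this size, and so is the term of the one leaf that may be missing. For any other action both densities are $1+O(\lambda)$. Bounding KL by $\chi^2$, we may take $D_0=O(\lambda^4)$ and $D_1=O(\lambda^2)$ in Lemma 9.

**The rewards.** Consider an action in $\mathsf M_k$ that does not set $I_k$. Then $\sigma$ is a fair coin independent of $S$, and the leaves depend on $(I_k,S)$ only through $\sigma$. If the action does not set $S$, then $S$ is fair and independent of the leaves. If it sets $S$, the law of the leaves is symmetric under negation. In both cases the mean reward is $1/2$.

Under $do(I_k=x)$, the variables $SH_1,\dots,SH_n$ are independent with mean $x\lambda^2$. Let $\Sigma$ be a sum of $n$ fair signs. A change of measure gives

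$$\mu_{do(I_k=x)}=\tfrac12+\tfrac x2(1-\lambda^4)^{n/2}\,\mathbb E\sinh\big(|\Sigma|\operatorname{artanh}\lambda^2\big).$$

Since $n\lambda^4\le1$ and $\mathbb E|\Sigma|=\Omega(\sqrt n)$, the action $do(I_k=1)$ is best by $\Delta=\Omega(\lambda^2\sqrt n)$.

Lemma 9 now applies with $s=1$ and $T=\lfloor c\lambda^{-4}\rfloor$, for a small constant $c$. It gives

$$R_T=\Omega\big(T^{-1/2}2^{t/2}\big)=\Omega\big(T^{-1/2+\gamma}\big).$$

The models have $O(Kn)=o(T)$ variables, so they can be padded to $N=T$. ∎
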